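\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=red]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator{\sech}{sech}
\newcommand{\tmix}{t_{\mathrm{mix}}}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\allowdisplaybreaks

\title{Group-averaged Glauber dynamics on strong spectral expanders: rapid mixing and its threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $P$ be the Glauber dynamics of the ferromagnetic Ising model at inverse temperature $\beta$, and let $P_{la}$ be its average over the global spin flip. We consider $d$-regular graphs on $n\to\infty$ vertices whose non-trivial eigenvalues have modulus at most $\lambda$. Here $d,\lambda,\beta$ are fixed and $\lambda\le d/(K\log d)$, with $K$ depending only on a given $\varepsilon>0$. In zero field, for
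\[
\frac{1+\varepsilon}{d}\le\beta\le(1-\varepsilon)\beta_*,\qquad \beta_*:=\frac{\log(d/\lambda)}{2\lambda},
\]
we show that $P_{la}$ has worst-case mixing time $\Theta(n\log n)$ on every such graph, whereas $P$ mixes exponentially slowly. The threshold $\beta_*$ is sharp for this class: if also $\lambda\ge3\sqrt d$, the class contains graphs on which $P_{la}$ is exponentially slow for all $\beta\ge(1+\varepsilon)\beta_*$. The upper bound extends to a weak uniform external field when the state-dependent average is applied once every $\Theta(n\log n)$ steps. As an application, on random $d$-regular graphs of large fixed degree, ordinary zero-field Glauber dynamics mixes in $O(n\log n)$ steps from a uniformly random configuration for $(1+\varepsilon)/d\le\beta\le(1-\varepsilon)\log d/(8\sqrt d)$. No initial bias is needed, and the range passes the spin-glass scale $1/\sqrt d$ by a logarithmic factor.\newline
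\textbf{Keywords}: Markov chains, group averaging, Ising model, Glauber dynamics, expander graphs, metastability, phase ordering\newline
\textbf{AMS 2020 subject classification}: 05C48, 60J10, 60J22, 60K35, 82C20
\end{abstract}

\tableofcontents

\section{Introduction}

This paper asks when averaging over the symmetry group of a target removes every obstruction to mixing. For a $\pi$-stationary kernel $P$ and a finite group $G$ acting on the state space, Choi and Wang \cite{CW} study the averages
\[
P_{la}=QP,\qquad P_{ra}=PQ,\qquad (P_{la})_{ra}=QPQ,
\]
where $Q$ resamples the state from $\pi$ conditioned on its orbit. They prove that averaging never decreases the multiplicative spectral gap, and they obtain exponential speed-ups for one-dimensional bimodal targets.

The basic high-dimensional target with symmetric modes is the low-temperature Ising model, where $G$ is generated by the global spin flip. The flip joins the plus phase to the minus phase. It gives no help at configurations with nearly zero magnetization, since it maps this set to itself. On a sparse graph these configurations carry the energy landscape of the minimum bisection problem, and one must decide whether any of them can trap the chain.

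On an expander with degree $d$ and eigenvalue bound $\lambda$, the Ising model orders at $\beta\approx1/d$, and spectral criteria lose control of the balanced configurations when $\beta$ is of order $1/\lambda$. We show that the averaged chain stays fast beyond both scales, up to
\begin{equation}\label{eq:betastar}
\beta_*=\beta_*(d,\lambda):=\frac{\log(d/\lambda)}{2\lambda}.
\end{equation}

\paragraph{Contributions and organization.}
In all our results $d,\lambda,\beta$ are fixed and $n\to\infty$. In this summary we also take $\lambda\le d/(K\log d)$ for a large constant $K=K(\varepsilon)$.

\begin{itemize}[leftmargin=2em]
\item \textbf{Optimal mixing from every start.} In zero field and for $(1+\varepsilon)/d\le\beta\le(1-\varepsilon)\beta_*$, averaging lowers the worst-case mixing time from exponential to $\Theta(n\log n)$ (Section \ref{sec:main}). Only the spectrum of the graph is used.

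\item \textbf{Broken symmetry.} The same theorem covers a weak uniform field, in which $\pi(x)/\pi(-x)$ can be exponentially large. Six rounds, each made of one state-dependent flip and $O(n\log n)$ Glauber steps, then suffice.

\item \textbf{Escape without local equilibrium.} The main step shows that the dynamics leaves the balanced configurations in $O(n\log n)$ steps with probability bounded away from zero (Section \ref{sec:escape}). It does not require the chain to mix among those configurations. We condition on a whole trajectory and show that a statistically undetectable perturbation spreads along it as a supercritical epidemic. Section \ref{sec:phase} then proves coalescence inside a phase.

\item \textbf{Sharpness.} For $\lambda\ge3\sqrt d$ we construct expanders on which every average of $P$ over the flip is exponentially slow for $\beta\ge(1+\varepsilon)\beta_*$ (Section \ref{sec:sharp}). Hence the constant $1/2$ in \eqref{eq:betastar} is optimal for the class.

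\item \textbf{Applications.} On random regular graphs of large degree, zero-field Glauber dynamics mixes in $O(n\log n)$ steps from a uniformly random configuration for $(1+\varepsilon)/d\le\beta\le(1-\varepsilon)\log d/(8\sqrt d)$ (Section \ref{sec:app}).
\end{itemize}

\subsection{Related works}

After \cite{CW}, polynomial mixing through group averaging was proved for a Curie--Weiss example \cite{CLW} and for a weakly interacting Ising star \cite{C}. Orbit-symmetrized Glauber dynamics is also studied in \cite{SA}. On the complete graph, Glauber dynamics modulo the flip mixes in $\Theta(n\log n)$ steps at low temperature \cite{LLP,DLP}. That analysis rests on the magnetization being a Markov chain, which fails on sparse graphs.

On graphs of maximum degree $d$, Glauber dynamics mixes in $O(n\log n)$ steps when $(d-1)\tanh\beta<1$ \cite{MS}. It is exponentially slow on random regular graphs above this point \cite{CHK}. The closest works to ours avoid the bottleneck by choosing the start. Gheissari and Sinclair \cite{GS} start from a random ground state. Gheissari, Sly and Sohn \cite{GSS} treat random regular graphs at $\beta\gtrsim(\log d)/d$ from starts with a macroscopic bias, and Li and Sly \cite{LS} improve that result, again for biased starts. The in-phase estimate of Section \ref{sec:phase} is a version of these results for deterministic expanders, and we prove it directly. The step with no counterpart in these works is the escape from an unbiased start. We know of no earlier low-temperature result on bounded-degree expanders that allows a uniformly random start for $P$, or an arbitrary start for $P_{la}$.

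Spectral conditions, including versions that allow outlying eigenvalues or fix the magnetization \cite{EKZ,KLR,BBD}, require $\beta\lambda$ to be below a constant. Our range allows $\beta\lambda$ to be almost $\frac12\log(d/\lambda)$. The ferromagnetic Ising model is tractable at all temperatures by non-local algorithms \cite{JS,GJ}. The question here is what the single-site chain achieves with one symmetry move.

Three ingredients come from elsewhere. Escaping a saddle by showing that two nearby trajectories cannot both stay is an idea from non-convex optimization \cite{JGNKJ}. Section \ref{sec:grad} is a discrete Bakry--\'Emery computation \cite{BE}. Section \ref{sec:clusters} uses the closure operation of bootstrap percolation, which was applied to Ising dynamics in \cite{FSS}.

\subsection{Notations}

For $f\in\mathbb R^V$ with $|V|=n$, we write $\overline f:=n^{-1}\sum_vf_v$. The all-plus configuration is $\one$, and $N(v)$ is the set of neighbours of $v$. For a $\pi$-stationary kernel $P'$, we write
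\[
\tmix(P'):=\min\Big\{t:\max_x\|(P')^t(x,\cdot)-\pi\|_{TV}\le\tfrac14\Big\}.
\]
The letter $c$ denotes positive constants that may depend on $\varepsilon,d,\lambda,\beta$. Asymptotic notation and the phrase ``with high probability'' refer to $n\to\infty$ with these four parameters fixed, uniformly in the graph, the field and the starting state.

\section{Preliminaries}

Let $\mathcal G=(V,E)$ be a simple $d$-regular graph on $n$ vertices, with $d\ge3$ and adjacency matrix $A$. Let $\lambda_{\mathcal G}$ be the norm of $A$ on the orthogonal complement of the constants, so that
\begin{equation}\label{eq:exp}
\sum_v\big((Af)_v-d\overline f\big)^2\le\lambda_{\mathcal G}^2\sum_vf_v^2,\qquad f\in\mathbb R^V.
\end{equation}
We call $\mathcal G$ an \textbf{$(n,d,\lambda)$-graph} if $\lambda_{\mathcal G}\le\lambda$. The identity $\mathrm{Tr}(A^2)=nd$ gives $\lambda_{\mathcal G}^2\ge d/2$ for $n\ge2d$.

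The Ising model with field $\phi\in\mathbb R$ is the distribution
\[
\pi(x)\propto\exp\Big(\beta\sum_{\{u,v\}\in E}x_ux_v+\beta\phi\sum_vx_v\Big),\qquad x\in\mathcal X:=\{-1,1\}^V.
\]
We write
\[
m(x):=\overline x,\qquad h_v(x):=(Ax)_v+\phi,\qquad \mu_v:=\tanh(\beta h_v),\qquad s_v:=\sech^2(\beta h_v).
\]
Thus $\mu_v$ and $s_v$ are the conditional mean and variance of $x_v$ given the other spins. The \textbf{Glauber kernel} $P$ picks $v$ uniformly and sets $x_v=1$ with probability $p(h_v)$, where $p(h):=(1+\tanh\beta h)/2$. Otherwise it sets $x_v=-1$.

The group $G=\mathbb Z_2$ acts by $x\mapsto-x$, and the state-dependent average of \cite{CW} is
\[
Q(x,\pm x):=\frac{\pi(\pm x)}{\pi(x)+\pi(-x)}.
\]
It is $\pi$-reversible and $Q^2=Q$. If $\phi=0$, then $Q$ is a fair flip and commutes with $P$, so
\begin{equation}\label{eq:commute}
P_{la}=P_{ra}=(P_{la})_{ra},\qquad P_{la}^t=QP^t\quad(t\ge1).
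\end{equation}

We also use the continuous-time chain $(X_t)$ with generator $L:=n(P-I)$. Each vertex has a rate-one Poisson clock, and each ring carries an independent uniform variable $U$ on $[0,1]$. When $v$ rings, its spin becomes $1$ if and only if $U\le p(h_v)$. Chains driven by the same rings and variables preserve the coordinatewise order; this is the \textbf{monotone coupling}. The states after successive rings form the chain $P$. Note that $Lm=\overline\mu-m$.

\begin{assumption}\label{ass}
Let $\varepsilon\in(0,1/2]$, and let $K$ be a sufficiently large constant depending only on $\varepsilon$. We assume that
\[
\lambda_{\mathcal G}+|\phi|\le\lambda\le\frac{d}{K\log d},\qquad \frac{1+\varepsilon}{d}\le\beta\le(1-\varepsilon)\beta_*(d,\lambda).
\]
\end{assumption}

This assumption is in force in Sections \ref{sec:main}--\ref{sec:phase}. We write $\kappa:=d/\lambda$, so that $d\ge\kappa\ge K$. By \eqref{eq:exp},
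\begin{equation}\label{eq:field}
\overline{(h-dm)^2}\le\lambda^2\qquad\text{at every }x\in\mathcal X.
\end{equation}
The assumption is unchanged by $\phi\mapsto-\phi$. Each statement about the plus phase therefore has a mirror image for the minus phase.

Let $m_*$ be the positive solution of $\tanh(\beta dm_*)=m_*$. We fix $\alpha=\alpha(\varepsilon)\in(0,1/100]$ such that, whenever $\beta d\ge1+\varepsilon$,
\begin{equation}\label{eq:alpha}
m_*\ge5\alpha,\qquad \beta d\,\sech^2\big(\beta d(m_*-4\alpha)\big)\le1-\alpha.
\end{equation}
Such an $\alpha$ exists by compactness. Indeed, $\beta d\sech^2(\beta dm_*)<1$ by strict concavity, and the left side of the second inequality tends to $0$ as $\beta d\to\infty$. Finally, set $R:=8/\alpha^2$ and
\[
\mathcal Z:=\{x:|m(x)|\le2R/\kappa\},\qquad \Omega_i:=\{x:m(x)\ge m_*-i\alpha\},\quad i=1,2,3.
\]
We call the configurations in $\mathcal Z$ \textbf{balanced}.

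\section{Improvement of $P_{la}$ over $P$}\label{sec:main}

The main result of the paper is the following.

\begin{theorem}\label{thm:main}
There is $C=C(\varepsilon)$ such that the following holds under Assumption \ref{ass}, for all sufficiently large $n$ and with $\ell:=\lceil Cn\log n\rceil$.
\begin{enumerate}[label=(\roman*)]
\item $\tmix(P)\ge e^{cn}$.
\item $\tmix(QP^\ell)\le6$.
\item If $\phi=0$, then $cn\log n\le\tmix(P_{la})\le6\ell$.
\end{enumerate}
\end{theorem}

The chain passes through three stages: it leaves $\mathcal Z$, drifts to a phase, and forgets its start. The first and last stages are the content of the next two propositions, which are proved in Sections \ref{sec:escape} and \ref{sec:phase}.

\begin{proposition}[Escape]\label{prop:escape}
Let $\tau:=\inf\{t\ge0:X_t\notin\mathcal Z\}$. There is $C_1=C_1(\varepsilon)$ such that, for every $x$,
\[
\PP_x(\tau>C_1\log n)\le\tfrac12+o(1).
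\]
\end{proposition}

\begin{proposition}[Coalescence]\label{prop:coal}
For every $x\in\Omega_2$, the monotonically coupled chains started at $x$ and $\one$ agree at time $(8/\alpha)\log n$ with high probability.
\end{proposition}

The middle stage is elementary.

\begin{lemma}[Drift]\label{lem:drift}
Each of the following holds for the chain $P$ with probability at least $1-e^{-cn}$.
\begin{enumerate}[label=(\roman*)]
\item From a state with $m\ge2R/\kappa$, the chain visits $\Omega_1$ within $\lceil\kappa n\rceil$ steps.
\item From a state in $\Omega_i$, $i=1,2$, it stays in $\Omega_{i+1}$ for $e^{cn}$ steps.
\end{enumerate}
\end{lemma}

\begin{proof}
For $y>0$ and $z\in\mathbb R$, we have $\tanh(y+z)\ge(1-2|z|/y)\tanh y$. For $z\ge-y$ this follows from monotonicity and concavity on $[0,\infty)$. For $z<-y$ it follows from $\tanh(y+z)\ge-\tanh|z|\ge-(|z|/y)\tanh y$. Taking $y=\beta dm$ and $z=\beta(h_v-dm)$, we obtain from \eqref{eq:field} that
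\[
\overline\mu\ge\Big(1-\frac2{\kappa m}\Big)\tanh(\beta dm),\qquad m>0.
\]
By \eqref{eq:alpha}, $\tanh(\beta d(m_*-\alpha))\ge m_*-\alpha+\alpha^2$. Concavity then gives $\tanh(\beta dm)\ge(1+\alpha^2)m$ on $[0,m_*-\alpha]$. Hence
\[
Lm\ge\frac{\alpha^2}2m\ge\frac4\kappa\qquad\text{when } m\in\mathcal I:=[R/\kappa,\;m_*-\alpha].
\]
So while $m\in\mathcal I$, each step changes $nm$ by at most $2$ and raises it by at least $4/\kappa$ in expectation.

For item (i), the maximal Azuma inequality shows that the martingale part of $nm$ stays within $Rn/(2\kappa)$ of zero for $\lceil\kappa n\rceil$ steps, except with probability $e^{-cn}$. On this event $m$ cannot leave $\mathcal I$ downwards. Nor can it remain in $\mathcal I$ throughout, since the accumulated drift would be at least $4n$.

For item (ii), leaving $\Omega_{i+1}$ requires $nm$ to fall by at least $\alpha n-2$ during $l$ consecutive steps, all taken from states with $m\in\mathcal I$. For given $l$ and starting time, this has probability at most
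\[
\exp\Big(-\frac{(\alpha n-2+4l/\kappa)^2}{32l}\Big)\le\exp\Big(-\frac{\alpha n-2}{2\kappa}\Big).
\]
A union bound completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By Lemma \ref{lem:drift}(ii) and its mirror image, the chains started at $\one$ and $-\one$ keep the sign of their magnetization for $e^{cn}$ steps with high probability. This gives item (i).

For item (ii) we may assume $\phi\ge0$. With high probability there are at most $2C_1n\log n$ rings by time $C_1\log n$. By Proposition \ref{prop:escape}, the chain $P$ therefore leaves $\mathcal Z$ within that many steps with probability at least $1/3$, from any start. We repeat this eight times and then apply both parts of Lemma \ref{lem:drift}. For $C$ large this yields
\[
P^\ell\big(x,\Omega_2\cup(-\Omega_2)\big)\ge0.9,\qquad x\in\mathcal X.
\]
In the same way, Proposition \ref{prop:coal} yields $\|P^\ell(x,\cdot)-P^\ell(\one,\cdot)\|_{TV}=o(1)$ for $x\in\Omega_2$.

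Since $\pi(x)\ge\pi(-x)$ on $\Omega_2$, the kernel $Q$ sends every state of $\Omega_2\cup(-\Omega_2)$ into $\Omega_2$ with probability at least $1/2$. Every row of $(QP^\ell)^2$ thus has a component of weight $0.45$ that is within $o(1)$ of $P^\ell(\one,\cdot)$. Any two rows are then within total variation distance $0.6$. By submultiplicativity, the distance to $\pi$ after six steps is at most $0.6^3<1/4$.

For item (iii), the upper bound follows from item (ii), because $(QP^\ell)^6=P_{la}^{6\ell}$ by \eqref{eq:commute}. For the lower bound, let $k:=\lfloor n\log n/(25\beta d)\rfloor$ and $F_x(y):=\sum_vx_vy_v$. Let $x$ be uniform on $\mathcal X$. Coupling the two values of $x_v$ monotonically, and keeping only the event that $v$ is never updated, gives $\E\,P^k[F_x](x)\ge n(1-1/n)^k\ge n^{0.92}$. Also $\E\,\pi(|F_x|)\le\sqrt n$. Hence some $x$ satisfies
\[
a:=P^k[F_x](x)\ge n^{0.9}+n^{1/4}\pi(|F_x|).
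\]
By Markov's inequality, $\pi(|F_x|\ge a/2)=o(1)$.

One step of the monotone coupling multiplies expected Hamming distances by at most $1+\beta d/n$. The Doob martingale of $F_x$ at step $k$ therefore has increments at most $4n^{1/25}$, and its variance is $o(a^2)$. So $|F_x|\ge a/2$ with high probability under $P^k(x,\cdot)$. This event is $G$-invariant, so the same holds under $P_{la}^k(x,\cdot)$, and $\tmix(P_{la})>k$.
\end{proof}

\section{Escape from the balanced configurations}\label{sec:escape}

This section proves Proposition \ref{prop:escape}. We begin with the intuition for $\beta_*$. A disagreement between two coupled chains passes to a neighbour $u$ at rate about $\beta s_u$, so disagreements should multiply when $\beta d\,\overline s>1$. Equation \eqref{eq:field} suggests that $\overline s$ is not much smaller than $e^{-2\beta\lambda}$ while the chain stays balanced. The equation $\beta d\,e^{-2\beta\lambda}=1$ has its larger root near $\beta_*$.

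The difficulty is that the vertices with large $s_u$ change with time, and a small set of disagreements might have no such neighbours. We handle this by revealing one trajectory in full and building routes for the disagreements backwards in time.

We first fix constants that depend only on $\varepsilon$. Choose $\eta\in(0,1/2)$ small and $J\in\mathbb N$ large so that
\begin{equation}\label{eq:aj}
a_j:=(1-\eta)^3\Big(1+\frac\varepsilon2\Big)\eta e^{-(j+1)\eta}\qquad\text{satisfy}\qquad\sum_{j=1}^Ja_j\ge1+\frac\varepsilon4.
\end{equation}
For a constant $\Lambda\ge80R$, put
\[
s_0:=\frac{(1+\varepsilon/2)(1+\Lambda\beta\lambda)}{\beta d},\qquad \rho_j:=(1-\eta)\frac{s_0}4\,\eta e^{-(j+1)\eta},\quad1\le j\le J.
\]
Since $\kappa s_0\ge\Lambda$, we can choose $\Lambda=\Lambda(\varepsilon)$ so that
\begin{equation}\label{eq:rho}
(\kappa\rho_J)^2\ge4J/\eta^3.
\end{equation}
The constant $K$ is chosen after all of these. Divide time into blocks $I_k:=((k-1)\eta,k\eta]$, and let
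\[
k_*:=\Big\lceil\frac{J\log n}{\log(1+\varepsilon/4)}\Big\rceil,\qquad T:=k_*\eta.
\]

\subsection{Balanced trajectories have large conditional variance}

\begin{lemma}\label{lem:soft}
With high probability, either $\tau\le T$ or
\[
\int_{I_k}\overline s(X_t)\,dt\ge\eta s_0\qquad\text{for all }k\le k_*.
\]
\end{lemma}

\begin{proof}
On $\mathcal Z$, \eqref{eq:field} gives $\overline s\ge1-\beta^2\,\overline{h^2}\ge1-(2R+1)^2(\beta\lambda)^2$. Moreover,
\[
s_0\le\frac{1+\varepsilon/2}{1+\varepsilon}(1+\Lambda\beta\lambda).
\]
So there is $b=b(\varepsilon)>0$ such that $\overline s\ge s_0$ on all of $\mathcal Z$ if $\beta\lambda\le b$. From now on assume $\beta\lambda>b$, which gives
\begin{equation}\label{eq:s0small}
s_0\le2(b^{-1}+\Lambda)/\kappa.
\end{equation}

Let $H:=(1-\varepsilon^2)\log\kappa/(2\beta)$. The upper bound on $\beta$ in Assumption \ref{ass} says exactly that $H\ge(1+\varepsilon)\lambda$. Let $q(x)$ be the fraction of vertices with $|h_v|\le H$. Since $\sech^2y\ge e^{-2|y|}$,
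\begin{equation}\label{eq:sq}
\overline s\ge\kappa^{\varepsilon^2-1}q.
\end{equation}

Suppose $x\in\mathcal Z$ and $m(x)\ge0$. The numbers $h_v$ have mean at least $-|\phi|$ and variance at most $\lambda_{\mathcal G}^2$, and $H-|\phi|\ge(1+\varepsilon)\lambda_{\mathcal G}$. By Cantelli's inequality, the fraction $q_-$ of vertices with $h_v<-H$ is at most $1/(1+(1+\varepsilon)^2)$. Hence $1-2q_-\ge\varepsilon/2$. Vertices with $h_v>H$ have $\mu_v\ge1-2\kappa^{\varepsilon^2-1}$. For $K$ large we get
\[
L|m|\ge Lm\ge1-2q_--2q-2\kappa^{\varepsilon^2-1}-\frac{2R}\kappa\ge\frac\varepsilon4-2q.
\]
The mirror argument gives $L|m|\ge\varepsilon/4-2q$ on the rest of $\mathcal Z$.

The martingale $|m|(X_t)-\int_0^tL|m|(X_r)\,dr$ has increments of variance $O(1/n)$ over a block. By Chebyshev's inequality, all $k_*$ increments are $o(1)$ with high probability. If also $\tau>T$, then for every $k\le k_*$,
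\[
\frac{\eta\varepsilon}4-2\int_{I_k}q(X_t)\,dt\le\int_{I_k}L|m|(X_t)\,dt\le\frac{2R}\kappa+o(1)\le\frac{\eta\varepsilon}8.
\]
By \eqref{eq:sq}, $\int_{I_k}\overline s\,dt\ge\eta\varepsilon\kappa^{\varepsilon^2-1}/16$. By \eqref{eq:s0small}, this is at least $\eta s_0$ for $K$ large.
\end{proof}

\subsection{Marked updates and routes through them}

Consider a ring of $v$ at time $t$, and write $p=p(h_v(X_{t-}))$ and $s=s_v(X_{t-})$. Call the ring \textbf{marked} if $p<U\le p+s/4$. This interval lies in $[0,1]$ because $s/4=p(1-p)$. At a marked ring $X$ takes the value $-1$, and we define the \textbf{label} $Z:=4(U-p)/s\in(0,1]$.

Let $\mathcal H$ be the $\sigma$-field generated by the clocks, the path of $X$ and the marks up to time $T+J\eta$. It records which of three intervals contains each $U$, and these intervals are determined by the earlier records. Given $\mathcal H$, the variables $U$ are therefore independent and uniform on their intervals. In particular, \emph{the labels are independent and uniform on $(0,1]$ given $\mathcal H$}.

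Let $W_{k,j}$ be the set of vertices that ring in $I_k$, whose last ring in $I_k$ is marked, and that do not ring in $I_{k+1}\cup\dots\cup I_{k+j}$.

\begin{lemma}\label{lem:routes}
With high probability, either $\tau\le T$ or there are $\mathcal H$-measurable vertex sets $B_k$ and $V_{k,j}$ such that, for all $k\le k_*$ and $1\le j\le J$:
\begin{enumerate}[label=(\roman*)]
\item $V_{k,j}\subseteq W_{k,j}\setminus B_{k+j}$ and $|V_{k,j}|=\lceil\rho_jn\rceil$;
\item every vertex outside $B_k$ has at least $(1-\eta)\rho_jd$ neighbours in $V_{k,j}$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $t\in I_k$, let $N_t$ count the vertices whose latest ring in $((k-1)\eta,t]$ is marked. This process has drift $n\overline s(X_t)/4-N_t$, and it makes unit jumps at rate at most $n$. Hence $N_{k\eta}$ differs from
\[
\frac n4\int_{I_k}e^{-(k\eta-t)}\,\overline s(X_t)\,dt
\]
by a centred variable of variance $O(n)$. Given the past at time $k\eta$, each of these $N_{k\eta}$ vertices stays silent for $j$ more blocks independently with probability $e^{-j\eta}$. By Chebyshev's inequality and Lemma \ref{lem:soft}, with high probability either $\tau\le T$ or
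\[
|W_{k,j}|\ge\frac{s_0}4\eta e^{-(j+1)\eta}n-o(n)\ge(1+\eta)\rho_jn\qquad\text{for all }k\le k_*,\ j\le J.
\]

Assume the latter. Put $B_k:=\emptyset$ for $k>k_*$, and proceed downwards from $k=k_*$, keeping the bound $|B_k|\le\eta\rho_Jn/2$. The bound for $B_{k+j}$ lets us choose $V_{k,j}$ as in item (i), by any fixed rule. Let $B_k$ be the set of vertices with fewer than $(1-\eta)\rho_jd$ neighbours in $V_{k,j}$ for some $j$. Applying \eqref{eq:exp} to the indicator of $V_{k,j}$, and then \eqref{eq:rho}, gives
\[
|B_k|\le\sum_{j=1}^J\frac{2\lambda^2\rho_jn}{(\eta\rho_jd)^2}\le\frac{2Jn}{\eta^2\kappa^2\rho_J}\le\frac{\eta\rho_Jn}2.
\]
This closes the induction.
\end{proof}

\subsection{Growth of an undetectable perturbation}

\begin{proof}[Proof of Proposition \ref{prop:escape}]
Let $\zeta:=n^{-2/3}$. Define a second process $Y$ with the same start, rings and variables $U$ as $X$. At a ring of $v$ at time $t$, the spin of $Y$ becomes $1$ if and only if
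\[
U\le p(h_v(Y_{t-}))+\zeta\,\mathbf 1_{\{t\le J\eta\}}.
\]
Then $Y_t\ge X_t$ for all $t$. Since $p(1-p)\ge c$, each ring before time $J\eta$ contributes $O(\zeta^2)$ to the Kullback--Leibler divergence between the laws of the two paths. The total is $O(n\zeta^2)=o(1)$, so by Pinsker's inequality these laws are within $o(1)$ in total variation.

Let $\tau'$ be the exit time of $Y$ from $\mathcal Z$. Then
\[
2\PP(\tau>T)-1-o(1)\le\PP(\tau>T,\ \tau'>T),
\]
and it suffices to show that the right side is $o(1)$.

\emph{Transmission at a marked ring.} We have $p'(h)=\frac\beta2\sech^2(\beta h)$, and $\sech^2(\beta(h+y))\ge e^{-2\beta y}\sech^2(\beta h)$ for $y\ge0$. Integrating gives
\[
p(h+2r)-p(h)\ge\tfrac14\sech^2(\beta h)\,(1-e^{-4\beta r}).
\]
Suppose $X$ and $Y$ disagree on at least $r$ neighbours of $u$ at a marked ring of $u$. Then they disagree at $u$ after the ring if $Z\le1-e^{-4\beta r}$. Up to time $J\eta$, they also do so if $Z\le4\zeta$.

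\emph{The epidemic.} Condition on $\mathcal H$, and assume that $\tau>T$ and that the sets of Lemma \ref{lem:routes} exist. Let $D_k$ be the set of vertices outside $B_k$ at which $X_{(k-1)\eta}$ and $Y_{(k-1)\eta}$ disagree and which do not ring in $I_k$. It is determined by $\mathcal H$ and the variables $U$ of earlier blocks. Given all of these, the labels in $I_k$ are still independent and uniform.

For $u\in V_{k,j}$ let $r_u:=|N(u)\cap D_k|$. Call $u$ \emph{infected} if the label of its last ring in $I_k$ is at most $1-e^{-4\beta r_u}$. By Lemma \ref{lem:routes}(i), every infected vertex of $V_{k,j}$ belongs to $D_{k+j}$.

Suppose that
\begin{equation}\label{eq:range}
n^{1/4}\le|D_k|\le2Rn/\kappa.
\end{equation}
By Lemma \ref{lem:routes}(ii), $\sum_{u\in V_{k,j}}r_u\ge(1-\eta)\rho_jd|D_k|$. By \eqref{eq:exp}, \eqref{eq:range} and $\lambda\le\rho_jd$,
\[
\sum_{u\in V_{k,j}}r_u^2\le2|V_{k,j}|\Big(\frac{d|D_k|}n\Big)^2+2\lambda^2|D_k|\le(8R+2)\lambda\rho_jd|D_k|.
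\]
Put $z_u:=4\beta r_u$. The last two bounds give $\sum z_u^2/\sum z_u\le80R\beta\lambda\le\Lambda\beta\lambda$. By the Cauchy--Schwarz inequality, the expected number of infected vertices in $V_{k,j}$ is
\[
\sum_u(1-e^{-z_u})\ge\sum_u\frac{z_u}{1+z_u}\ge\frac{(\sum z_u)^2}{\sum z_u+\sum z_u^2}\ge\frac{4\beta d(1-\eta)\rho_j|D_k|}{1+\Lambda\beta\lambda}=\frac{a_j|D_k|}{1-\eta}.
\]
By Chernoff's bound, at least $a_j|D_k|$ vertices are infected, except with probability $\exp(-cn^{1/4})$. With high probability this holds for all $k\le k_*$ and $j\le J$ for which \eqref{eq:range} holds.

\emph{Seeding and growth.} For $k\le J$, each vertex of $V_{k,1}$ whose last ring in $I_k$ has label at most $4\zeta$ lies in $D_{k+1}$. The expected number of these is of order $n^{1/3}$. So with high probability $|D_2|,\dots,|D_{J+1}|\ge n^{1/4}$.

Now suppose also that $\tau'>T$. The number of disagreements is $n(m(Y_t)-m(X_t))/2$, so the upper bound in \eqref{eq:range} holds for all $k\le k_*$. For fixed $k$, the sets $V_{k-j,j}$ with $1\le j\le J$ are disjoint, because their last rings before $I_k$ lie in different blocks. By induction and \eqref{eq:aj},
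\[
|D_k|\ge\sum_{j=1}^Ja_j|D_{k-j}|\ge n^{1/4}\Big(1+\frac\varepsilon4\Big)^{\lfloor(k-2)/J\rfloor},\qquad J+2\le k\le k_*.
\]
At $k=k_*$ this exceeds $n$, which is impossible. Hence $\PP(\tau>T,\tau'>T)=o(1)$.
\end{proof}

\section{Coalescence within a phase}\label{sec:phase}

This section proves Proposition \ref{prop:coal}. Let $X\le Y$ be the monotonically coupled chains from $x\in\Omega_2$ and $\one$. Let $T':=(8/\alpha)\log n$, and let $\sigma$ be the exit time of $X$ from $\Omega_3$. By Lemma \ref{lem:drift}(ii),
\begin{equation}\label{eq:stay}
\PP_x(\sigma\le T')\le e^{-cn},\qquad x\in\Omega_2.
\end{equation}
We distinguish two cases according to the size of $\beta\lambda$.

\subsection{The case $\beta\lambda\le\alpha^2/10$: a gradient estimate}\label{sec:grad}

Write $\partial_vf(x):=\frac12(f(x^{v,+})-f(x^{v,-}))$, where $x^{v,\pm}$ is $x$ with the spin at $v$ set to $\pm1$. Then
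\[
Lf=\sum_u(\mu_u-x_u)\partial_uf,\qquad \partial_v(fg)=f\partial_vg+g\partial_vf-2x_v\,\partial_vf\,\partial_vg.
\]
Let $f_t(x):=\E_x[nm(X_t)]$, $g_v:=\partial_vf_t$ and $\Gamma_t:=\sum_vg_v^2$. With $w_{uv}:=\partial_v\mu_u$, the two identities give
\[
\partial_tg_v=Lg_v-g_v+\sum_uw_{uv}g_u-2x_v\sum_uw_{uv}\,\partial_ug_v.
\]
We also have
\[
L(g_v^2)-2g_vLg_v=2\sum_u(1-x_u\mu_u)(\partial_ug_v)^2\ge\sum_us_u(\partial_ug_v)^2.
\]

By the mean value theorem, $w_{uv}$ equals $\beta s_uA_{uv}$ up to a factor in $[e^{-4\beta},e^{4\beta}]$. Since $\beta\le\beta\lambda\le1/8$, we get $|w_{uv}-\beta s_uA_{uv}|\le8\beta^2A_{uv}$ and
\[
4|w_{uv}\,g_v\,\partial_ug_v|\le s_u(\partial_ug_v)^2+16\beta^2A_{uv}g_v^2.
\]
Combining these estimates,
\begin{equation}\label{eq:bochner}
\partial_t\Gamma_t-L\Gamma_t\le-2\Gamma_t+2\beta\sum_us_ug_u(Ag)_u+32\beta^2d\,\Gamma_t.
\end{equation}

Split $Ag=d\overline g+(Ag-d\overline g)$. By \eqref{eq:exp} and the Cauchy--Schwarz inequality, the sum in \eqref{eq:bochner} is at most $\big(d(\overline{s^2})^{1/2}+\lambda\big)\Gamma_t$. On $\Omega_3$, \eqref{eq:field} shows that $h_u\ge d(m_*-4\alpha)$ for all but a fraction $(\alpha\kappa)^{-2}$ of the vertices. By \eqref{eq:alpha}, we then have $\beta d(\overline{s^2})^{1/2}\le1-\alpha+\beta\lambda/\alpha$. Finally, $\beta^2d\le2(\beta\lambda)^2$. On $\Omega_3$ we conclude that
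\[
\partial_t\Gamma_t-L\Gamma_t\le\Big(-2\alpha+\frac{2\beta\lambda}\alpha+2\beta\lambda+64(\beta\lambda)^2\Big)\Gamma_t\le-\alpha\Gamma_t.
\]

Thus $e^{-\alpha t}\Gamma_{T'-t}(X_t)$, stopped at $\sigma$, is a submartingale. Since $\Gamma_0=n$ and $\Gamma_t\le n^3$, \eqref{eq:stay} gives
\[
\Gamma_{T'}\le ne^{-\alpha T'}+n^3e^{-cn}\le n^{-6}\qquad\text{on }\Omega_2.
\]
An increasing path from $x$ to $\one$ stays in $\Omega_2$ and has length at most $n$. Therefore
\[
\PP(X_{T'}\ne Y_{T'})\le\tfrac12\big(f_{T'}(\one)-f_{T'}(x)\big)\le n^{-2}.
\]

\subsection{The case $\beta\lambda>\alpha^2/10$: sprinkled clusters}\label{sec:clusters}

Here $\beta d\ge\alpha^2K(\log d)/10$. For $K$ large this gives $\delta:=e^{-\beta d/2}\le d^{-66}$ and $m_*\ge1-\alpha$. In particular, a configuration in $\Omega_3$ has at most $n/8$ minus spins.

For $W\subseteq V$, let $\mathsf H(W):=\{u:|N(u)\cap W|>d/4\}$. By \eqref{eq:exp},
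\begin{equation}\label{eq:heavy}
|\mathsf H(W)|\le64|W|/\kappa^2\le|W|/8\qquad\text{if }|W|\le n/8.
\end{equation}
The \textbf{closure} $[W]$ is the smallest $W'\supseteq W$ with $\mathsf H(W')\subseteq W'$. It can be built by adding one vertex at a time.

\begin{lemma}\label{lem:closure}
Every connected component $\mathcal C$ of $[W]$ satisfies $\mathcal C\subseteq[\mathcal C\cap W]$ and $|\mathcal C|\le16|\mathcal C\cap W|$.
\end{lemma}

\begin{proof}
The neighbours that cause a vertex to be added lie in its own component, which proves the inclusion. It remains to show that $|[W_0]|\le16|W_0|$ for every non-empty $W_0$. This is trivial if $|W_0|\ge n/16$. Otherwise, suppose the construction reaches a set $W'$ of size $2|W_0|$. Then $W'\setminus W_0\subseteq\mathsf H(W')$, which contradicts \eqref{eq:heavy}.
\end{proof}

Let $S$ be the set of minus spins of $X$, and let $D\subseteq S$ be the set where $X$ and $Y$ disagree. Let $\xi$ be an auxiliary random set containing each vertex independently with probability $y:=d^{-64}$. Let $\mathcal C=\mathcal C(S,D,\xi)$ be the union of the components of $[S\cup\xi]$ that meet $D$, and define
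\[
F=F(S,D,\xi):=|\mathcal C\cap S|,\qquad \Psi(S,D):=\E_\xi\,2^F.
\]
Then $\Psi=1$ if $D=\emptyset$, and $2\le\Psi\le2^n$ otherwise. The role of $\xi$ is to charge in advance for clusters that a rare flip could attach to $D$.

\begin{lemma}\label{lem:psi}
Let $\widetilde L$ be the generator of the coupled pair. If $X\in\Omega_3$, then
\[
\widetilde L\Psi\le-\tfrac14\E_\xi[F2^F].
\]
\end{lemma}

\begin{proof}
We may assume $D\ne\emptyset$. Let an update at $u$ change $(S,D)$ into $(S',D')$. If $u\in D'$, then $u\in S'$ and $u$ has a neighbour in $D$. Hence $F(S',D',\xi)\le F(S',D,\xi)$, and only the change in $S$ needs to be considered. If $u\notin\mathsf H(S)$, then $h_u(X)\ge d/4$, so the update of $X$ gives $-1$ with probability at most $\delta$. Also $\mathcal C\cap\mathsf H(S)\subseteq\mathsf H(\mathcal C\cap S)$, so \eqref{eq:heavy} gives $|\mathcal C\cap\mathsf H(S)|\le F/8$.

\emph{Removals.} Removing $u$ from $S$ never increases $F$, and it lowers $F$ by at least one if $u\in\mathcal C$. These moves contribute at most $-\frac7{16}(1-\delta)\E_\xi[F2^F]$.

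\emph{Additions inside $\mathsf H(S)$.} These leave $[S\cup\xi]$ unchanged. They raise $F$ by one if $u\in\mathcal C$ and by zero otherwise. They contribute at most $\frac18\E_\xi[F2^F]$.

\emph{Additions outside $\mathsf H(S)$.} Put $\xi':=\xi\cup\{u\}$, so that $\mathcal C(S\cup\{u\},D,\xi)=\mathcal C(S,D,\xi')$. If this set does not contain $u$, then by Lemma \ref{lem:closure} it equals $\mathcal C(S,D,\xi)$, and $F$ is unchanged. Otherwise the new value of $F$ is $F(S,D,\xi')+1$. Now $\xi'$ has the law of $\xi$ conditioned to contain $u$. Summing over $u$, these moves contribute at most
\[
\frac{2\delta}y\,\E_\xi\big[2^F|\mathcal C\cap\xi|\big].
\]

To bound this, suppose $|\mathcal C\cap\xi|>F$ and $|\mathcal C|=r$. Then $|\mathcal C\cap\xi|\ge r/32$ by Lemma \ref{lem:closure}. There are at most $\binom{dr}{r}\le(ed)^r$ candidates for $\mathcal C$: explore it from $D$ and record which of the $dr$ edge inspections find a new vertex. Each candidate contains at least $r/32$ points of $\xi$ with probability at most $2^ry^{r/32}$. Since $d$ is large and $F\ge1$,
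\[
\E_\xi\big[2^F|\mathcal C\cap\xi|\big]\le\E_\xi[F2^F]+\sum_{r\ge1}r\Big(\frac{4e}d\Big)^r\le2\E_\xi[F2^F].
\]
The result follows because $-\frac7{16}(1-\delta)+\frac18+4\delta/y\le-\frac14$.
\end{proof}

By Jensen's inequality, $\E_\xi[F2^F]\ge\Psi\log\Psi$. While $X\in\Omega_3$, we therefore have
\[
\widetilde L\log\Psi\le\frac{\widetilde L\Psi}\Psi\le-\frac14\log\Psi.
\]
So $e^{t/4}\log\Psi$, stopped at $\sigma$, is a supermartingale. Together with \eqref{eq:stay}, this gives
\[
\PP(X_{T'}\ne Y_{T'})\le ne^{-T'/4}+e^{-cn}=o(1).
\]
This completes the proof of Proposition \ref{prop:coal}, and with it the proof of Theorem \ref{thm:main}.

\section{Sharpness of the threshold $\beta_*$}\label{sec:sharp}

Above $\beta_*$, an expander can carry a balanced metastable state. No choice of weights in the average removes it. For $\phi=0$ and a probability measure $\nu$ on $G\times G$, recall from \cite{CW} the double average $P_{da}(G,\nu)=\E_{(g,g')\sim\nu}(U_gPU_{g'})$, where $U_g[f](x)=f(gx)$. It includes $P_{la}$ as a special case.

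We use Friedman's theorem \cite{F,B}: for fixed $d\ge3$, a uniformly random $d$-regular graph satisfies $\lambda_{\mathcal G}\le2\sqrt{d-1}+o(1)$ with probability tending to one.

\begin{theorem}\label{thm:sharp}
For $\varepsilon\in(0,1/2]$ there is $K=K(\varepsilon)$ with the following property. If $3\sqrt d\le\lambda\le d/K$, then for every sufficiently large multiple $n$ of $4$ there is an $(n,d,\lambda)$-graph on which
\[
\tmix(P_{da}(G,\nu))\ge e^{cn}
\]
for $\phi=0$, every $\beta\ge(1+\varepsilon)\beta_*(d,\lambda)$ and every $\nu$.
\end{theorem}

\begin{proof}
Again let $\kappa=d/\lambda$, and note that $\lambda\ge9\kappa\ge9K$. Choose integers $d_1+d_2=d$ with $\lambda':=d_1-d_2\in(\lambda-2,\lambda]$. Put
\[
N:=n/2,\qquad\theta:=\varepsilon/16,\qquad\gamma:=\varepsilon/400,\qquad r:=\lfloor\gamma N/\kappa\rfloor.
\]
For $i=1,2$, let $\mathcal G_i$ be a uniformly random $d_i$-regular graph on $N$ vertices, with adjacency matrix $A_i$.

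We claim that, with probability tending to one, every set of $r$ vertices spans at most $\theta\lambda r$ edges of $\mathcal G_1$. Fix such a set and pair its half-edges one at a time in the configuration model. Each is paired inside the set with conditional probability at most $2r/N$. With $k:=\lceil\theta\lambda r\rceil$, the probability of at least $k$ internal edges is at most
\[
\binom{dr}k\Big(\frac{2r}N\Big)^k\le\Big(\frac{2e\gamma}\theta\Big)^k\le e^{-\theta\lambda r}.
\]
There are at most $(3\kappa/\gamma)^r$ sets, and $\theta\lambda\ge1+\log(3\kappa/\gamma)$ for $K$ large. The configuration model is simple with probability bounded away from zero \cite{Bol}, so the claim follows.

Fix $\mathcal G_1$ with this property, and fix $\mathcal G_2$, such that also $\lambda_{\mathcal G_i}\le2\sqrt{d_i}$. Let $\mathcal G$ have adjacency matrix
\[
A=\begin{pmatrix}A_1&A_2\\A_2&A_1\end{pmatrix}.
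\]
Its eigenvalues are those of $A_1\pm A_2$. They are $d$, $\lambda'$, and numbers of modulus at most $2\sqrt{d_1}+2\sqrt{d_2}\le3\sqrt d$. So $\mathcal G$ is an $(n,d,\lambda)$-graph. The configuration $\chi$ equal to $1$ on the first half and $-1$ on the second satisfies $A\chi=\lambda'\chi$.

A set $S$ of $r$ vertices spans at most $2\theta\lambda r$ edges within the halves. Flipping $\chi$ on $S$ lowers $\sum_{\{u,v\}\in E}x_ux_v$ by
\[
2\lambda'r-4\sum_{\{u,v\}\in E,\ u,v\in S}\chi_u\chi_v\ge2(\lambda'-4\theta\lambda)r\ge2\Big(1-\frac\varepsilon3\Big)\lambda r.
\]
For $\beta\ge(1+\varepsilon)\beta_*$, the flipped configuration thus has probability at most $\kappa^{-(1+\varepsilon/2)r}\pi(\chi)$. There are at most $(6\kappa/\gamma)^r$ choices of $S$. For $K$ large, the Hamming sphere of radius $r$ around $\chi$ therefore has probability at most $e^{-r}\pi(\chi)$.

Let $\mathcal A$ be the union of the Hamming balls of radius $r$ around $\chi$ and $-\chi$. On $\mathcal A$ we have $\sum_{\{u,v\}\in E}x_ux_v\le\lambda n$. Comparison with $\one$ gives $\pi(\mathcal A)\le2^ne^{-\beta n(d/2-\lambda)}\le1/2$. The kernel $P_{da}(G,\nu)$ is $\pi$-stationary and changes at most one spin up to a global flip, so it can leave $\mathcal A$ only from the two spheres. The bottleneck ratio of $\mathcal A$ is thus at most $e^{-r}$. By \cite[Theorem 7.4]{LP}, the mixing time is at least one quarter of the inverse of this ratio.
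\end{proof}

\section{Examples and applications}\label{sec:app}

\subsection{Glauber dynamics from an unbiased start}

If the initial law is already $G$-invariant, the averaging step has no effect. Theorem \ref{thm:main} then describes the original dynamics.

\begin{corollary}\label{cor:sym}
Under Assumption \ref{ass} with $\phi=0$, let $\pi_0$ be any distribution with $\pi_0(x)=\pi_0(-x)$, for instance the uniform one. For all sufficiently large $n$ and all $j\in\mathbb N$,
\[
\|\pi_0P^{6j\ell}-\pi\|_{TV}\le4^{-j}.
\]
\end{corollary}

\begin{proof}
Since $\pi_0Q=\pi_0$, \eqref{eq:commute} gives $\pi_0P^{6j\ell}=\pi_0(QP^\ell)^{6j}$. The proof of Theorem \ref{thm:main}(ii) bounds the distance by $0.6^{3j}$.
\end{proof}

\subsection{Random regular graphs}

\begin{corollary}\label{cor:rrg}
For $\varepsilon\in(0,1)$ there are $d_0$ and $C$ such that the following holds for fixed $d\ge d_0$ and
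\[
\frac{1+\varepsilon}d\le\beta\le(1-\varepsilon)\frac{\log d}{8\sqrt d}.
\]
With probability tending to one over a uniformly random $d$-regular graph on $n$ vertices, the zero-field Ising model has $\tmix(P_{la})\le Cn\log n$. Moreover, $P$ started from the uniform distribution is within total variation distance $1/4$ of $\pi$ after $\lceil Cn\log n\rceil$ steps.
\end{corollary}

\begin{proof}
By Friedman's theorem we may take $\lambda=2\sqrt d$, for which $\beta_*=\log(d/4)/(8\sqrt d)$. For large $d$, Assumption \ref{ass} holds with $\varepsilon/2$ in place of $\varepsilon$. Apply Theorem \ref{thm:main} and Corollary \ref{cor:sym}.
\end{proof}

\begin{remark}[What is not proved]
Theorem \ref{thm:sharp} shows that $\beta_*$ is sharp over the class of $(n,d,\lambda)$-graphs when $\lambda\ge3\sqrt d$. It does not locate the threshold of the random regular graph itself. Our proofs suggest that this threshold also has order $(\log d)/\sqrt d$, with a constant governed by the friendly bisections studied in \cite{DGZ,MSS}; we do not prove this. The results also do not cover small degrees or the critical window $\beta d=1+o_d(1)$.
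\end{remark}

\end{document}
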